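\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hw}{\hat{\bm w}}
\newcommand{\tw}{\tilde{\bm w}}
\newcommand{\ho}{\hat{\bm \omega}}
\DeclareMathOperator*{\avg}{avg}

\title{The Exact Factor by Which Duality-Gap Bounds\\ after Small Data Modification Can Be Tightened}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few elements of a training set are modified, the duality gap confines each coefficient of the re-trained classifier to an interval that can be computed from a summary of linear size.
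We determine how far these intervals can be shrunk by any summary of nearly linear size.
We consider the smoothed-hinge SVM with $n$ instances in the unit ball, $n$ features, regularization parameter $\lambda=n^{-a}$, and a fixed number $m\ge2$ of modified elements.
For $1/2<a<1$ the best shrinking factor is exactly $2\sqrt2$, which exceeds the factor between $\sqrt2$ and $2$ given by the best general safe ball.
For $a>1$ it is exactly $\sqrt2$, and for $a\le1/2$ it is unbounded.
Exceeding either constant requires $\min\{1/\lambda,n\}^{2-o(1)}$ bits, and this exponent is optimal.
The lower bounds hold for randomized methods that may also read the modified rows and columns.
They come from datasets on which re-training executes the local decoder of a Reed--Muller code.
\end{abstract}

\section{Introduction}

This paper concerns what can be guaranteed about a support vector machine (SVM) whose training data have been slightly modified, when it is not re-trained.
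Hanada, Shibagaki, Sakuma and Takeuchi \cite{hanada16} gave a very cheap answer.
They keep a few numbers per instance and per feature, update the duality gap $G$ in time proportional to the size of the modification, and conclude that the new and old coefficients satisfy
\begin{align}\label{eq:gap}
 |\tilde w_k-\hat w_k|\le R:=\sqrt{2G/\lambda}\quad\text{for every feature }k.
\end{align}
A narrower interval settles more decisions, and a summary of about the same size could hold quite different information.
We therefore ask for the smallest $c$ such that some summary of nearly linear size always gives intervals of half-width $cR$.

Concretely, take $n$ instances, $n$ features, $\lambda=n^{-a}$, and at most $m$ modified elements, where $m$ is fixed.
Table~\ref{tab:main} gives the answer for every $m$ and every $a\ne1$.
The constant $1/(2\sqrt2)$ comes from a new deterministic method, which stores $O(\log n)$ extra numbers per feature and answers in constant time.
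The constant $1/\sqrt2$ is attained by a known safe ball \cite{ryu}.
Our main result is that neither constant can be improved.

\begin{table}[h]
\centering
\caption{The optimal half-width, as a multiple of $R$, for summaries of $n^{1+o(1)}$ bits.}
\label{tab:main}
\begin{tabular}{lccc}
\hline
 & $0<a\le1/2$ & $1/2<a<1$ & $a>1$\\
\hline
$m=1$ & $0$ & $0$ & $1/\sqrt2$\\
$m\ge2$ & $0$ & $1/(2\sqrt2)$ & $1/\sqrt2$\\
\hline
bits needed to go below a nonzero entry & -- & $n^{2a\pm o(1)}$ & $n^{2\pm o(1)}$\\
\hline
\end{tabular}
\end{table}

The transition is abrupt.
For $a>1$ and one modified element, half-width $0.71R$ costs $O(n\log n)$ bits, whereas half-width $0.70R$ costs almost as many bits as the data matrix has elements.
The lower bounds also cover the \emph{partial optimization} of \cite{hanada16}, which revisits the modified rows and columns in order to reduce the gap.

\subsection{Related Works}

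Bound \eqref{eq:gap} rests on the gap spheres of safe screening \cite{fercoq}.
It was extended to the addition and removal of instances and features in \cite{glru}.
Other regions for instance updates appear in \cite{okumura,zhou}.
The best general ball we know of is the RYU ball of Tran et al.\ \cite{ryu}, which contains many earlier balls as special cases or relaxations.
In our setting its radius lies between $R/2$ and $R/\sqrt2$.
These works construct particular regions and do not bound what other summaries could achieve.

Memory lower bounds are known for several neighboring problems.
Heinrich et al.\ \cite{heinrich} treat streaming regression, and Andoni et al.\ \cite{andoni} treat sketching and optimizing the SVM objective.
As is usual in that literature, we reduce from the indexing problem \cite{knr}.
Cherapanamjeri et al.\ \cite{chera} bound the memory needed to test realizability after deletions, including boundedly many deletions for halfspaces.
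In the positive direction, Gunn \cite{gunn} sketches the effect of deletions on learning algorithms whose Taylor coefficients decay fast, an assumption that excludes the kinks used in our examples.
None of these results measures the error against the duality gap.
To do so sharply, we need one or two modified elements of bounded size to move a coefficient, in a direction given by a hidden bit, by the \emph{full} amount that the upper bound leaves undetermined.

We borrow the local decoding of low-degree polynomials along lines \cite{bf,kt}, Balas's device of using one copy of a linear system for each case of a disjunction \cite{balas}, the bound on vectors with pairwise obtuse angles \cite{rankin}, and the sampling of gradient differences from variance reduction \cite{svrg}.

\section{Problem Setup and Background}

\subsection{Notations}
We write $\|\cdot\|$ for the $L_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\bm e_k$ for a standard basis vector, $(\cdot)_+$ for the elementwise positive part, and $\avg$ for a uniform average.
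Hats mark quantities before the modification and tildes mark those after it.
The parameters $a,\gamma>0$ and $m\ge1$, and the accuracy parameters, are fixed while $n\to\infty$.
Implied constants may depend on them.

\subsection{Smoothed-Hinge SVM and Small Data Modification}
A \emph{dataset} is a matrix $Z\in\RR^{n\times n}$ whose rows $\bm z_i$ (instances multiplied by their labels) satisfy $\|\bm z_i\|\le1$.
We study the working example of \cite{hanada16}, which minimizes
\[
 P(\bm w)=\frac1n\sum_{i=1}^n\phi(\bm z_i^\top\bm w)+\frac\lambda2\|\bm w\|^2,\qquad
 \phi(r)=\begin{cases}0&(r\ge1),\\ (1-r)^2/(2\gamma)&(1-\gamma\le r\le1),\\ 1-r-\gamma/2&(r\le1-\gamma).\end{cases}
\]
Put $\lambda=n^{-a}$, $\kappa=1/(\lambda\gamma)$ and $\alpha(r)=-\phi'(r)\in[0,1]$.
The minimizer is characterized by $n\lambda\bm w=Z^\top\bm\alpha$, where $\alpha_i=\alpha(\bm z_i^\top\bm w)$ are the optimal dual variables.

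Let the datasets $\hat Z$ and $\tilde Z$ differ on a set $\cM$ of at most $m$ elements, and let $(\hw,\hat{\bm\alpha})$ and $(\tw,\tilde{\bm\alpha})$ be their optimal solutions.
Define
\[
 r_i=\hat{\bm z}_i^\top\hw,\quad r_i'=\tilde{\bm z}_i^\top\hw,\quad
 \bm g=\frac{(\tilde Z-\hat Z)^\top\hat{\bm\alpha}}{n\lambda},\quad
 D(r',r)=\phi(r')-\phi(r)-\phi'(r)(r'-r)\ge0 .
\]
The gap of the new problem at the old solution is
$G=\frac1n\sum_i(\phi(r_i')-\phi(r_i))+\frac\lambda2(\|\hw+\bm g\|^2-\|\hw\|^2)$ \cite[Theorem 1]{hanada16}.
Since $n\lambda\,\bm g^\top\hw=\sum_i\hat\alpha_i(r_i'-r_i)$, the half-width in \eqref{eq:gap} satisfies
\begin{align}\label{eq:R}
 R^2=\|\bm g\|^2+\frac2{n\lambda}\sum_iD(r_i',r_i).
\end{align}
Given $\hw$, $\hat{\bm\alpha}$ and the $r_i$, both $\bm g$ and $R$ take $O(|\cM|)$ operations to compute.\footnote{Bound \eqref{eq:gap} is Case (ii) of Theorem 1 in \cite{hanada16}. Case (i) there gives a second interval, which can be narrower for columns of small norm. Any valid interval can be intersected with ours, and our lower bounds apply to the intersection as well.}

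\subsection{Bounding Schemes}
A \emph{scheme} consists of an encoder and a decoder.
The encoder maps $\hat Z$ to a string of bits, the \emph{summary}.
The decoder receives the summary, the positions and the old and new values of the modified elements, and a feature $k$.
It returns an interval.
The scheme has \emph{ratio $c$} if, for all $\hat Z$, $\tilde Z$ and $k$,
\begin{align}\label{eq:ratio}
 \text{the interval contains }\tilde w_k\text{ and has half-width at most }cR+n^{-2}.
\end{align}
The term $n^{-2}$ allows for rounding, and any smaller fixed power of $n$ gives the same results.
In a \emph{randomized} scheme the encoder and the decoder share random bits, and \eqref{eq:ratio} need only hold with probability $2/3$ for each fixed $(\hat Z,\tilde Z,k)$.
Decoding time counts table look-ups and operations on reals, including rounding and logarithms.

\section{Tighter Bounds after Small Data Change}

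We first state what can be attained.

\begin{theorem}\label{th:upper}
For every fixed $\varepsilon>0$ and all large $n$, there are deterministic schemes with the following properties.

Case (i) For any $a$: ratio $1/\sqrt2$, with $O(n\log n)$ bits and $O(1)$ decoding time.

Case (ii) For $a<1$: ratio $1/(2\sqrt2)+\varepsilon$, with $O(n\log^2n)$ bits and $O(1)$ decoding time.

Case (iii) For $a<1$: ratio $\varepsilon$, with $O(n\log n+\kappa^{\min\{m,2\}}\log^2n)$ bits. If $m\le2$, the decoding time is $O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
Case (i) is the RYU ball \cite{ryu} and is not new.
Case (ii) improves on that ball by a factor between $\sqrt2$ and $2$, up to $\varepsilon$.

The idea of Case (ii) is as follows.
For $a<1$ we have $\tw-\hw\approx(\bm g+\bm\chi(\bm g))/2$, where $\bm\chi$ is a $1$-Lipschitz map determined by the old dataset.
Knowing only $\bm\chi(\bm0)=\bm0$ confines $\chi_k(\bm g)$ to an interval of length $2\|\bm g\|$.
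Suppose that we store the point of the sphere of radius $\|\bm g\|$ at which $\chi_k$ is largest.
On the whole hemisphere around that point, $\chi_k$ is confined to an interval of length $\sqrt2\|\bm g\|$.
We repeat this on the rest of the sphere, and with slightly enlarged hemispheres the process ends after a constant number of steps.

The appendix also shows that a randomized variant of Case (ii) handles arbitrary modifications of $o(n\lambda)$ rows in $O(|\cM|)$ time, with the same ratio and memory.
The price of Case (ii) is paid by the encoder, which solves $n^{O(m)}$ convex problems in the deterministic version and is not claimed to be efficient in the variant.

\section{Limits of Further Tightening}

We now show that both constants are optimal, whatever computation the encoder and the decoder perform.

\begin{theorem}\label{th:lower}
Fix $\eta>0$ and consider a randomized scheme with a fixed ratio $c$.

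Case (i) If $a<1$, $m\ge2$ and $c<1/(2\sqrt2)$, its summary needs $\Omega(n^{2a-\eta})$ bits.

Case (ii) If $a>1$, $m\ge1$ and $c<1/\sqrt2$, its summary needs $\Omega(n^{2-\eta})$ bits.

\noindent
Both statements hold even if the decoder is also given every row and column of $\hat Z$ that contains a modified element.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The exponents are optimal, by Theorem~\ref{th:upper}(iii) for $a<1$ and by storing the rounded data matrix for $a>1$.
The two theorems immediately give the following.

\begin{corollary}
For $a\ne1$, the infimum of the ratios attainable with $n^{1+o(1)}$ bits is given by Table~\ref{tab:main}, for deterministic and randomized schemes alike.
\end{corollary}

To see where $1/(2\sqrt2)$ comes from, let $B$ be an $N\times N$ sign matrix indexed by an abelian group.
Consider the cone in the variables $(\tau,\bm x,\bm y,\bm\theta)$ defined by
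\begin{align}\label{eq:ideal}
 L_{ij}:=x_i+y_j-\tau-B_{ij}\theta_{i+j}\le0\quad\text{for all }i,j.
\end{align}
The projection of $(0,2\bm e_i,2\bm e_j,\bm0)$ onto this cone is $(1,\bm e_i,\bm e_j,B_{ij}\bm e_{i+j})$.
So a perturbation of norm $2\sqrt2$ on two coordinates moves another coordinate by $B_{ij}=\pm1$.

Enforcing \eqref{eq:ideal} directly takes one instance per hidden bit, which proves nothing beyond linear memory.
Our task is to enforce all $N^2$ inequalities, approximately, through a system with only $N^{1+o(1)}$ rows and squared Frobenius norm $N^{1+o(1)}$.
We do so when the rows of $B$ are Reed--Muller codewords.
A first system simulates their local decoder but amplifies errors.
A second system removes the amplification by running the first one separately in each bucket of a hash function.

\section{Conclusions}
With nearly linear memory and a fixed number $m\ge2$ of modified elements, the interval \eqref{eq:gap} can be shrunk by any constant factor for $a\le1/2$, by exactly $2\sqrt2$ for $1/2<a<1$, and by exactly $\sqrt2$ for $a>1$.
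These are worst-case statements.
Our hard datasets have many instances at margin exactly $1$, where $\phi''$ jumps, so they do not settle the question for the logistic loss.
The boundary $a=1$ also remains open.

\appendix
\section{Proofs}

We begin with four lemmas.
For $\bm g\in\RR^n$, let $\bm u(\bm g)$ be the minimizer of $\hat P(\hw+\bm u)-\lambda\bm g^\top\bm u$ over $\bm u$, and put $\bm\chi(\bm g)=2\bm u(\bm g)-\bm g$.
Note that $\bm u(\bm0)=\bm0$.

\begin{lemma}\label{lem:response}
Let $\Delta\bm w=\tw-\hw$ and $\Delta\bm\alpha=\tilde{\bm\alpha}-\hat{\bm\alpha}$.
\begin{enumerate}
\item[(a)] The maps $\bm u$ and $\bm\chi$ are $1$-Lipschitz.
\item[(b)] $\|\Delta\bm w-\bm g/2\|^2+\frac{\gamma}{2n\lambda}\|\Delta\bm\alpha\|^2\le R^2/2-\|\bm g\|^2/4$.
\item[(c)] If at most $m$ rows are modified, then $\|\Delta\bm w-\bm u(\bm g)\|\le(\sqrt{m\kappa/n}+m\kappa/n)R$.
\end{enumerate}
\end{lemma}

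\begin{proof}
(a) We have $\nabla\hat P(\hw+\bm u(\bm g))=\lambda\bm g$.
Strong convexity gives $(\bm g-\bm g')^\top(\bm u(\bm g)-\bm u(\bm g'))\ge\|\bm u(\bm g)-\bm u(\bm g')\|^2$, which implies both claims.

(b) Put $\tilde r_i=\tilde{\bm z}_i^\top\tw$.
The optimality conditions give $n\lambda(\Delta\bm w-\bm g)=\tilde Z^\top\Delta\bm\alpha$.
Hence
\[
 n\lambda(\Delta\bm w-\bm g)^\top\Delta\bm w=\sum_i\Delta\alpha_i(\tilde r_i-r_i')
 =\sum_i\big[D(r_i',r_i)-D(r_i',\tilde r_i)-D(\tilde r_i,r_i)\big].
\]
Since $\phi$ is convex and $\gamma^{-1}$-smooth, $D(r_i',\tilde r_i)\ge0$ and $D(\tilde r_i,r_i)\ge\frac\gamma2\Delta\alpha_i^2$.
Now use \eqref{eq:R} and complete the square.

(c) Part (b) gives $\|\Delta\bm\alpha\|^2\le n\lambda R^2/\gamma$ and $\|\Delta\bm w\|^2\le2\|\Delta\bm w-\bm g/2\|^2+\|\bm g\|^2/2\le R^2$.
Subtracting $\nabla\tilde P(\tw)=\bm0$ from $\nabla\hat P(\tw)$ shows that $\nabla\hat P(\tw)=\lambda(\bm g+\bm f)$, where
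\[
 n\lambda\bm f=\sum_{i\text{ modified}}\Big[\Delta\alpha_i\tilde{\bm z}_i-\big(\alpha(\hat{\bm z}_i^\top\tw)-\hat\alpha_i\big)\hat{\bm z}_i\Big].
\]
Thus $\Delta\bm w=\bm u(\bm g+\bm f)$ and $n\lambda\|\bm f\|\le\sqrt m\|\Delta\bm\alpha\|+m\|\Delta\bm w\|/\gamma$. Apply (a).
\end{proof}

For the next three lemmas, fix an even integer $\ell\ge2$, on which implied constants may depend.
Let $Q$ be a large power of two, $\FF$ the field with $Q$ elements, $\cV=\FF^\ell$ and $N=Q^\ell$.
In these lemmas $i,j,k,\delta$ denote elements of $\cV$.

\begin{lemma}\label{lem:code}
There is a set $\cV_0\subseteq\cV$ of size $\Omega(N)$ such that every sign matrix on $\cV\times\cV_0$ extends to a matrix $B\in\{\pm1\}^{\cV\times\cV}$ with
\begin{align}\label{eq:line}
 B_{ij}=\prod_{b\in\FF\setminus\{0\}}B_{i,j+b\delta}\quad\text{for all }i,j,\delta.
\end{align}
\end{lemma}

\begin{proof}
This is the standard Reed--Muller construction.
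Take $\FF_0\subseteq\FF$ of size $\lfloor(Q-2)/\ell\rfloor+1$ and put $\cV_0=\FF_0^\ell$.
Write the signs of row $i$ as $0,1\in\FF$, and interpolate them by a polynomial $f_i$ of degree less than $|\FF_0|$ in each variable.
Its total degree is at most $Q-2$.
Since $\sum_{b\in\FF}b^t=0$ for $0\le t\le Q-2$, we have $\sum_{b\in\FF}f_i(j+b\delta)=0$.
Choose an additive map $\pi:\FF\to\mathbb Z/2\mathbb Z$ with $\pi(1)=1$, and set $B_{ij}=(-1)^{\pi(f_i(j))}$.
\end{proof}

We encode such a $B$ in systems $A\bm v\le\bm0$.
The vector $\bm v=(\bm p,\bm\xi)$ consists of main variables $\bm p=(\tau,\bm x,\bm y,\bm\theta)\in\RR\times(\RR^\cV)^3$ and auxiliary variables $\bm\xi$.
We write
\[
 V=\|(A\bm v)_+\|,\qquad \bm p_{ij}=(1,\bm e_i,\bm e_j,B_{ij}\bm e_{i+j}),\qquad W=2\ell Q .
\]
Each single inequality is violated by at most $V$.

\begin{lemma}\label{lem:decoder}
For every $B$ satisfying \eqref{eq:line}, there is a matrix $A$ with $O(NQ)$ rows and columns, each row having norm $O(1)$, such that the following hold for all $i,j$.
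\begin{enumerate}
\item[(a)] Some $\bm v_{ij}=(\bm p_{ij},\bm\xi_{ij})$ satisfies $A\bm v_{ij}\le\bm0$ and $\|\bm\xi_{ij}\|^2=O(Q)$.
\item[(b)] Every $\bm v$ satisfies $\max\{x_i,y_j,|\theta_{i+j}|\}\le\tau+V$ and
$\tau-B_{ij}\theta_{i+j}\le W(2\tau-x_i-y_j+4V)$.
\end{enumerate}
The row norms and the columns of the main variables do not depend on $B$, and each row involves at most one coordinate of $\bm y$.
\end{lemma}

\begin{proof}
Enumerate $\FF\setminus\{0\}$ as $b_1=1,b_2,\dots,b_{Q-1}$, and put $j^{(s)}=(j_1,\dots,j_s,0,\dots,0)$.
Each auxiliary variable stands for a statement about the pair $(i,j)$.
Its intended value is $0$ if the statement is true and $1$ otherwise.
For $b\in\FF$, $\delta\in\cV$ and $\beta=\pm1$, the variables and their statements are
\begin{align*}
 I_{s,b}&:\ i_s=b,\qquad J_{s,b}:\ j_s=b,\qquad K_{s,b}:\ i_s+j_s=b&&(1\le s\le\ell),\\
 U^s_{\delta,\beta}&:\ B_{i,\delta+j^{(s)}}=\beta&&(0\le s\le\ell),\\
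 T^t_{\delta,\beta}&:\ B_{i,j+b_1\delta}\cdots B_{i,j+b_t\delta}=\beta&&(1\le t\le Q-1),
\end{align*}
where $T^1$ is another name for $U^\ell$.
For all values of the indices, with $s\ge1$ and $t\ge2$, we impose
\begin{align}
 &x_{i'}\le\tau,\qquad y_{j'}\le\tau,\qquad \pm\theta_k\le\tau,\label{d0}\\
 &I_{s,i'_s}\le\tau-x_{i'},\qquad J_{s,j'_s}\le\tau-y_{j'},\qquad K_{s,b+b'}\le I_{s,b}+J_{s,b'},\label{d1}\\
 &\avg_\delta U^0_{\delta,B_{i'\delta}}\le\tau-x_{i'},\label{d2}\\
 &U^s_{\delta,\beta}\le U^{s-1}_{\delta+be_s,\beta}+J_{s,b},\qquad
 T^t_{\delta,\beta\beta'}\le T^{t-1}_{\delta,\beta}+U^\ell_{b_t\delta,\beta'},\label{d3}\\
 &\tau-\beta\theta_k\le2\avg_\delta T^{Q-1}_{\delta,\beta}+2\sum_sK_{s,k_s}.\label{d4}
\end{align}
Here $e_s$ is the $s$th basis vector of $\cV$.
The coordinates of $\bm\xi$ are $I,J,K,U/\sqrt N$ and $T/\sqrt N$, and the inequalities \eqref{d3} are divided by $\sqrt N$.
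With this scaling every row has norm $O(1)$.
Only \eqref{d2} depends on $B$, and the structural claims follow by inspection.

(a) Give every variable its intended value. Then $\|\bm\xi_{ij}\|^2=O(Q)$ and \eqref{d0} holds.
In \eqref{d1}--\eqref{d3}, the left side is at most $1$ and the right side is a nonnegative integer.
If the right side is $0$, the statements on the left are true, so the left side is $0$.
In \eqref{d4} the left side is at most $2$.
By \eqref{eq:line}, the right side is at least $2$ unless $\beta=B_{ij}$ and $k=i+j$, and in that case the left side is $0$.

(b) The first claim follows from \eqref{d0}.
Put $X=\tau-x_i\ge-V$, $Y=\tau-y_j$ and $k=i+j$.
By \eqref{d1}, $J_{s,j_s}\le Y+V$ and $K_{s,k_s}\le X+Y+3V$.
Let $\bar U^s$ and $\bar T^t$ be the averages over $\delta$ of $U^s_{\delta,\beta}$ and $T^t_{\delta,\beta}$, where for each $\delta$ the sign $\beta$ is the one making the statement true.
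By the Cauchy--Schwarz inequality, any $N$ distinct inequalities of \eqref{d3}, as displayed, have average violation at most $V$.
The maps $\delta\mapsto\delta+j_se_s$ and $\delta\mapsto b_t\delta$ permute $\cV$. Therefore
\[
 \bar U^0\le X+V,\qquad\bar U^s\le\bar U^{s-1}+Y+2V,\qquad\bar T^t\le\bar T^{t-1}+\bar U^\ell+V .
\]
It follows that $\bar U^\ell+V\le X+\ell Y+(2\ell+2)V\le\ell(X+Y+4V)$, and hence $\bar T^{Q-1}\le(Q-1)\ell(X+Y+4V)$.
By \eqref{eq:line}, the sign chosen in $\bar T^{Q-1}$ is $B_{ij}$ for every $\delta$.
So \eqref{d4} gives
\[
 \tau-B_{ij}\theta_k\le2\bar T^{Q-1}+2\ell(X+Y+3V)+V\le W(X+Y+4V).\qedhere
\]
\end{proof}

Inequality \eqref{eq:ideal} is the last inequality of Lemma~\ref{lem:decoder}(b) with $W=1$ and $V=0$.
The next lemma removes the factor $W$.

\begin{lemma}\label{lem:sharp}
For every $B$ satisfying \eqref{eq:line}, there is a matrix $A$ with $O(NQ^7)$ rows and columns and $\|A\|_F^2=O(NQ^{21})$ such that the following hold for all $i,j$.
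\begin{enumerate}
\item[(a)] Some $\bm v_{ij}=(\bm p_{ij},\bm\xi_{ij})$ satisfies $A\bm v_{ij}\le\bm0$ and $\|\bm\xi_{ij}\|^2=O(1/Q)$.
\item[(b)] Every $\bm v$ satisfies $L_{ij}(\bm p)\le O(1/Q)(|\tau|+V)$, where $L_{ij}$ is the linear form in \eqref{eq:ideal}.
\end{enumerate}
The row norms and the columns of the main variables do not depend on $B$.
\end{lemma}

\begin{proof}
Let $\KK$ be the field with $Q^2$ elements.
Identify $\cV$, as an additive group, with the polynomials over $\KK$ of degree less than $\ell/2$.
For $h\in\KK$ the evaluation $i\mapsto i(h)$ is additive.
Two distinct elements of $\cV$ agree on at most a fraction $\nu=\ell/Q^2$ of the points $h$.

For each $(h,b,b')\in\KK^3$, take a copy $(\bm p^{hbb'},\bm\xi^{hbb'})$ of the system of Lemma~\ref{lem:decoder}.
In this copy substitute zero for $x_{i'}$ unless $i'(h)=b$, for $y_{j'}$ unless $j'(h)=b'$, and for $\theta_k$ unless $k(h)=b+b'$.
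All remaining variables of the copies are auxiliary.
Link them to new main variables $\bm p$ by
\begin{align}
 &\bm p=\sum_{b,b'}\bm p^{hbb'}&&\text{for all }h,\label{s1}\\
 &\avg_h\sum_{b'}\tau^{h,i'(h),b'}-x_{i'}\le\nu\tau,\qquad
 \avg_h\sum_{b}\tau^{h,b,j'(h)}-y_{j'}\le\nu\tau&&\text{for all }i',j',\label{s2}
\end{align}
writing each scalar equation as two inequalities.
The numbers of rows and columns and the squared Frobenius norm are all $O(NQ^7)$.

Given $(i,j)$, put the solution of Lemma~\ref{lem:decoder}(a) in the $Q^2$ \emph{matching} copies $(h,i(h),j(h))$, and zero in all others.
With $\bm p=\bm p_{ij}$ this satisfies \eqref{s1}.
The left side of the first inequality in \eqref{s2} is $0$ if $i'=i$, and otherwise equals the fraction of $h$ with $i'(h)=i(h)$.
The second inequality is symmetric.
So we have a solution whose auxiliary part has squared norm $O(Q^3)$.

Now take any $\bm v$ and fix $h$.
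By \eqref{s1}, $L_{ij}(\bm p)\le\sum_{b,b'}L_{ij}(\bm p^{hbb'})+4V$.
Any two of the conditions $i(h)=b$, $j(h)=b'$ and $(i+j)(h)=b+b'$ imply the third.
Hence a non-matching copy retains at most one of $x_i,y_j,\theta_{i+j}$, and it has $L_{ij}(\bm p^{hbb'})\le V$ by the first claim of Lemma~\ref{lem:decoder}(b).
Let $X_h$ and $Y_h$ be the values of $\tau-x_i$ and $\tau-y_j$ in the matching copy.
In that copy, apply Lemma~\ref{lem:decoder}(b) to $L_{ij}=(x_i-\tau)+(y_j-\tau)+(\tau-B_{ij}\theta_{i+j})$.
Summing over the copies gives
\begin{align}\label{eq:bucket}
 L_{ij}(\bm p)\le W(X_h+Y_h)+O(Q^4)V .
\end{align}
Every copy has $\tau-x_i\ge-V$, and $x_i$ occurs only in copies with $b=i(h)$. So \eqref{s1} gives
\[
 X_h\le\sum_{b'}\big(\tau^{h,i(h),b'}-x_i^{h,i(h),b'}\big)+Q^2V\le\sum_{b'}\tau^{h,i(h),b'}-x_i+(Q^2+1)V .
\]
By \eqref{s2}, $\avg_hX_h\le\nu\tau+(Q^2+2)V$, and the same holds for $Y_h$.
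Averaging \eqref{eq:bucket} over $h$ yields
\[
 L_{ij}(\bm p)\le(4\ell^2/Q)|\tau|+O(Q^4)V .
\]
Finally, use the auxiliary variables divided by $Q^2$ as the new auxiliary coordinates, and multiply every inequality by $Q^5$.
This gives (a) and (b), and multiplies $\|A\|_F^2$ by at most $Q^{14}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

\begin{proof}
Every summary contains $\hw$, $\hat{\bm\alpha}$ and the $r_i$.
Stored reals are rounded to $O(\log n)$ bits, so that the errors in $\hw$, $\bm g$, $R$ and all tabulated values are at most $n^{-3}$.
The decoder widens its interval by the error bounds derived below.
It suffices to obtain the stated ratios with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon<1$.

\medskip\noindent
\emph{Case (i).} By Lemma~\ref{lem:response}(b), $\tilde w_k$ is within $R/\sqrt2$ of $\hat w_k+g_k/2$.

\medskip\noindent
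\emph{Discretization for $a<1$.}
The vector $\bm g$ has at most $m$ nonzero elements, and its norm is at most $2m/(n\lambda)$.
For each $m'\le m$, fix a finite $\varepsilon$-net of the unit sphere of $\RR^{m'}$.
Let $\cG$ consist of $\bm0$ and all vectors obtained by placing a net point on $m'$ coordinates and multiplying it by a radius $\rho$.
The radii are the $O(\log n)$ integer powers of $1+\varepsilon$ in $[n^{-3},2m/(n\lambda)]$.
In $O(1)$ time the decoder finds $\bm g'\in\cG$ with $\|\bm g'\|\le R+O(n^{-3})$ and $\|\bm g'-\bm g\|\le2\varepsilon R+O(n^{-3})$.
Since $\kappa/n\to0$, Lemma~\ref{lem:response}(a,c) gives, for large $n$,
\begin{align}\label{eq:net}
 \|\tw-\hw-\bm u(\bm g')\|\le3\varepsilon R+O(n^{-3}).
\end{align}
It remains to enclose $u_k(\bm g')$ for $\bm g'\in\cG\setminus\{\bm0\}$.

\medskip\noindent
\emph{Case (ii).}
For each feature $k$ and radius $\rho$, let $\cS_1$ be the set of vectors of norm $\rho$ in $\cG$.
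While $\cS_t$ is nonempty, let $\bm g_t$ maximize $\chi_k$ on $\cS_t$, and put
\[
 \cS_{t+1}=\{\bm f\in\cS_t:\bm f^\top\bm g_t\le-\varepsilon\rho^2\}.
\]
After $T$ steps we have $0\le\|\sum_{t\le T}\bm g_t\|^2\le\rho^2T(1-\varepsilon(T-1))$, so there are at most $1+1/\varepsilon$ steps.
Store each $\bm g_t$ exactly, as an element of $\cG$, together with $\chi_k(\bm g_t)$.
This takes $O(n\log^2n)$ bits in total.

Given $\bm g'$ of norm $\rho$, the decoder finds the first $t$ with $\bm g_t^\top\bm g'>-\varepsilon\rho^2$.
Such a $t$ exists because the sets $\cS_t$ eventually become empty.
Then $\bm g'\in\cS_t$ and $\|\bm g'-\bm g_t\|\le\rho\sqrt{2+2\varepsilon}$.
The maximality of $\bm g_t$ and Lemma~\ref{lem:response}(a) give
\[
 \chi_k(\bm g_t)-\rho\sqrt{2+2\varepsilon}\le\chi_k(\bm g')\le\chi_k(\bm g_t).
\]
So $u_k(\bm g')=(g'_k+\chi_k(\bm g'))/2$ lies in a known interval of half-width $\rho\sqrt{1+\varepsilon}/(2\sqrt2)$.
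Together with \eqref{eq:net}, this proves Case (ii).

For the randomized variant with $o(n\lambda)$ modified rows, Lemma~\ref{lem:response}(c) still applies.
Let $\cS_1$ be the whole sphere, use radii up to $2/\lambda$, and obtain $\bm g'$ by rescaling $\bm g$.
In place of $\bm g_t$, store its inner products with $O(\varepsilon^{-3})$ shared random sign vectors \cite{ams}.
Each sign vector gives an unbiased estimate of $\bm g_t^\top\bm g'$ with variance at most $2\rho^4$.
By Chebyshev's inequality, with probability $2/3$ the averaged estimates are accurate to $\varepsilon\rho^2$ for all $t$ in the list.
The first $t$ whose estimate exceeds $-2\varepsilon\rho^2$ then exists and satisfies $\bm g'\in\cS_t$ and $\bm g_t^\top\bm g'>-3\varepsilon\rho^2$.
We conclude as before, in $O(|\cM|)$ time.

\medskip\noindent
\emph{Case (iii).}
Put $\beta_i(\bm u)=\alpha(r_i+\hat{\bm z}_i^\top\bm u)-\alpha(r_i)$.
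The optimality condition, and the fact that $\alpha$ is nonincreasing and $\gamma^{-1}$-Lipschitz, give
\begin{align}\label{eq:fixed}
 \bm u(\bm f)=\bm f+\frac{\hat Z^\top\bm\beta(\bm u(\bm f))}{n\lambda},\qquad
 (\bm\beta(\bm u)-\bm\beta(\bm u'))^\top\hat Z(\bm u-\bm u')\le-\gamma\|\bm\beta(\bm u)-\bm\beta(\bm u')\|^2 .
\end{align}
Call a feature \emph{heavy} if its column has squared norm above $\varepsilon^2n\lambda\gamma$, and \emph{light} otherwise.
There are at most $\kappa/\varepsilon^2$ heavy features, and we store a numbering of them.
Split $\bm g'=\bm g_H+\bm g_L$ into its heavy and light parts.
Let $\bm d=\bm u(\bm g')-\bm u(\bm g_H)-\bm g_L$ and $\bm b=\bm\beta(\bm u(\bm g'))-\bm\beta(\bm u(\bm g_H))$. By \eqref{eq:fixed},
\[
 n\lambda\|\bm d\|^2=\bm b^\top\hat Z\bm d\le-\gamma\|\bm b\|^2+\|\bm b\|\|\hat Z\bm g_L\|
 \le\frac{\|\hat Z\bm g_L\|^2}{4\gamma}\le\frac{m\varepsilon^2n\lambda\|\bm g'\|^2}4 .
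\]
It therefore suffices to approximate the coordinates of $\bm u^*=\bm u(\bm g_H)$ within $\varepsilon\|\bm g_H\|$.

There are $O(\kappa^m\log n)$ possible vectors $\bm g_H$.
For each of them, at most $\varepsilon^{-2}$ coordinates of $\bm u^*$ exceed $\varepsilon\|\bm g_H\|$ in absolute value.
A table of these coordinates proves the claim for $m\le2$.

For general $m$, \eqref{eq:fixed} with $\bm u'=\bm0$ gives
\begin{align}\label{eq:var}
 \gamma\|\bm\beta(\bm u^*)\|^2\le n\lambda(\bm g_H-\bm u^*)^\top\bm u^*\le n\lambda\|\bm g_H\|^2/4 .
\end{align}
For light $k$, the Cauchy--Schwarz inequality in \eqref{eq:fixed} now gives $|u^*_k|\le\varepsilon\|\bm g_H\|/2$.
For heavy $k$, sample $s=\lceil\kappa/\varepsilon^2\rceil$ rows $i_1,\dots,i_s$ independently and uniformly, and let $\bm u^\circ$ be the zero of
\[
 F(\bm u)=\bm u-\bm g_H-\frac1{s\lambda}\sum_{t=1}^s\beta_{i_t}(\bm u)\hat{\bm z}_{i_t}.
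\]
This map is the gradient of a $1$-strongly convex function, so $\|\bm u^\circ-\bm u^*\|\le\|F(\bm u^*)\|$.
By \eqref{eq:fixed}, $F(\bm u^*)$ has mean zero, and by \eqref{eq:var},
$\mathbb E\|F(\bm u^*)\|^2\le\|\bm\beta(\bm u^*)\|^2/(sn\lambda^2)\le\varepsilon^2\|\bm g_H\|^2/4$.
So the sample is accurate to $\varepsilon\|\bm g_H\|$ with probability at least $3/4$.
By Hoeffding's inequality and a union bound over $\cG$, there exist $O(\log n)$ samples of which a majority is accurate for every $\bm g_H$.
The encoder stores these samples, and the decoder returns the median of their values $u^\circ_k$.

To store a sample, apply an orthogonal map to the light coordinates so that the sampled rows use at most $s$ of them.
This changes neither $\bm g_H$ nor the heavy coordinates of $\bm u^\circ$, and it leaves $O(\kappa^2)$ numbers.
By strong convexity, rounding them to $O(\log n)$ bits changes $\bm u^\circ$ by at most $n^{-3}$.
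All the samples together take $O(\kappa^2\log^2n)$ bits.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

\begin{proof}
Let $Q$ be the largest power of two with $Q^{\ell+22}\le n^{\min\{a,1\}}$.
Fix the even integer $\ell$ so large that $N^2=\Omega(n^{2\min\{a,1\}-\eta})$ and, if $a>1$, $Q^6=o(n^{a-1})$.

For each $B$ from Lemma~\ref{lem:code} we shall construct a dataset.
Its features are a bias, indexed by $0$, and the coordinates of $\bm v$, padded with zero columns.
For each $(i,j)\in\cV^2$ we shall give a modification such that the feature $k$ belonging to $\theta_{i+j}$ satisfies
\begin{align}\label{eq:goal}
 \tilde w_k=(c'B_{ij}+o(1))R,\qquad R=\Omega(1/n),
\end{align}
uniformly in $B,i,j$, for a constant $c'>c$.
Neither the modification nor the rows and columns that it touches will depend on $B$.

This suffices, because for large $n$ the midpoint of an interval satisfying \eqref{eq:ratio} then has sign $B_{ij}$.
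The summary is thus a message from which any one of $|\cV||\cV_0|=\Omega(N^2)$ arbitrary bits can be recovered with probability $2/3$.
The indexing lower bound states that such a message for $M$ bits has length $\Omega(M)$, even with shared randomness \cite{knr}.

\medskip\noindent
\emph{Units and anchor rows.}
Put $\Lambda=1/(n\lambda)=n^{a-1}$, $\bm\omega=\bm w/\sqrt\Lambda$ and $\bm\zeta_t=\sqrt\Lambda\,\bm z_t$.
Then $nP=\sum_t\phi(\bm\zeta_t^\top\bm\omega)+\frac12\|\bm\omega\|^2$, and the rows must satisfy $\|\bm\zeta_t\|^2\le\Lambda$.
We measure $\bm g$, $\bm u(\bm g)$ and $R$ in the units of $\bm\omega$, so that \eqref{eq:R} reads $R^2=\|\bm g\|^2+2\sum_tD(r_t',r_t)$.

We shall specify $o(n)$ \emph{special} rows.
Let $n_0$ be the number of remaining rows, and let $\alpha_0=\alpha(1/2)>0$.
We shall also specify a vector $\ho$ with $\|\ho\|^2=n_0\alpha_0/2$, at which every special row has margin $\bm\zeta_t^\top\ho\ge1$.
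The remaining rows, called \emph{anchors}, all equal $\ho/(n_0\alpha_0)$.
They have margin $1/2$ and squared norm $O(1/n)=o(\Lambda)$.
Thus $\sum_t\alpha(\bm\zeta_t^\top\ho)\bm\zeta_t=\ho$, which shows that $\ho$ is the old solution.
Up to a constant, the objective at $\ho+\bm u$ is
\begin{align}\label{eq:obj}
 \frac12\|\bm u\|^2+\Psi(\bm u)+\sum_{t\text{ special}}\phi\big(\bm\zeta_t^\top(\ho+\bm u)\big),
\end{align}
where $\Psi(\bm u)=n_0D\big(\frac12+\frac{\ho^\top\bm u}{n_0\alpha_0},\frac12\big)$ satisfies $0\le\Psi(\bm u)\le O((\ho^\top\bm u)^2/n)$.

\medskip\noindent
\emph{Case (i).}
Take $A$ from Lemma~\ref{lem:sharp}, and let $\ho=\hat\omega_0\bm e_0$ with $\hat\omega_0=\sqrt{n_0\alpha_0/2}$.
For each nonzero row $A_t$, use $n_t=\lceil2\gamma\|A_t\|^2/\Lambda\rceil$ copies of the special row
\[
 \big(1/\hat\omega_0,\ -\sqrt{\gamma/n_t}\,A_t\big).
\]
These rows have margin $1$ and squared norm at most $\Lambda/2+O(1/n)\le\Lambda$.
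Their number is $O(NQ^7+NQ^{21}/\Lambda)=O(n/Q)$, and they use $o(n)$ features.

The modification $(i,j)$ changes the elements of the first anchor in the columns $x_i$ and $y_j$ from $0$ to $\sqrt\Lambda/2$.
That row still obeys the norm bound, and its margin at $\ho$ is unchanged.
Put $\sigma=\alpha_0\sqrt\Lambda/4$ and $\bar{\bm p}=(0,2\bm e_i,2\bm e_j,\bm0)$.
Then $\bm g$ equals $\sigma\bar{\bm p}$ on the main variables and vanishes elsewhere, and $R=\|\bm g\|=2\sqrt2\sigma$.

Write $\bm u(\bm g)=\sigma(u_0,\bm v)$ with $\bm v=(\bm p,\bm\xi)$.
Since $\|\bm u(\bm g)\|\le\|\bm g\|\le\sqrt\Lambda$, this displacement changes each margin by at most $\Lambda=o(1)$.
The special rows therefore have total loss $\frac12\sigma^2V_1^2$, where
\[
 V_1=\|(A\bm v-u_0\bm q)_+\|,\qquad q_t=\sqrt{n_t/\gamma}\,/\hat\omega_0,\qquad\|\bm q\|=O(1).
\]
The vector $\bm u(\bm g)$ minimizes \eqref{eq:obj} with $\|\bm u\|^2$ replaced by $\|\bm u-\bm g\|^2$.
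Compare it with $\sigma(0,\bm v_{ij})$, where $\Psi$ and all special losses vanish.
Since $\|\bm p_{ij}-\bar{\bm p}\|^2=4$, we get
\[
 u_0^2+\|\bm p-\bar{\bm p}\|^2+V_1^2\le4+O(1/Q).
\]
In particular $\tau$, $u_0$ and $V\le V_1+|u_0|\|\bm q\|$ are $O(1)$, so Lemma~\ref{lem:sharp}(b) gives $L_{ij}(\bm p)\le O(1/Q)$.
Expanding around $\bm p_{ij}$ gives the identity
\[
 \|\bm p-\bar{\bm p}\|^2=\|\bm p-\bm p_{ij}\|^2-2L_{ij}(\bm p)+4 .
\]
Hence $\|\bm p-\bm p_{ij}\|^2=O(1/Q)$, and so $\theta_{i+j}=B_{ij}+o(1)$.
By Lemma~\ref{lem:response}(c), the new solution is within $o(R)$ of $\ho+\bm u(\bm g)$.
In the original units $R=\Theta(\Lambda)=\Theta(n^{a-1})$.
This proves \eqref{eq:goal} with $c'=1/(2\sqrt2)$.

\medskip\noindent
\emph{Case (ii).}
Take $A$ from Lemma~\ref{lem:decoder}, and fix a constant $\sigma>0$ with $c':=\sigma/\sqrt{2\sigma^2+\gamma}>c$.
Let $C$ be the diagonal matrix equal to $1$ on $\bm\theta$ and to $1/Q$ on the other coordinates of $\bm v$.
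Let $\hat{\bm v}$ equal
\[
 \hat y=-2-\frac{\gamma+\sigma^2}{\sigma^2W}
\]
on every coordinate of $\bm y$, and zero elsewhere.
Put $\ho=(\hat\omega_0,\sigma C\hat{\bm v})$.
Since $\|\sigma C\hat{\bm v}\|^2=o(n)$, some $\hat\omega_0=\Theta(\sqrt n)$ gives $\ho$ the required norm.

Write displacements as $\bm u=(u_0,\sigma C\bm v)$.
To an affine function $r+\bm f^\top\bm v$ we associate the row $(q,C^{-1}\bm f/\sigma)$ with $q=(r-\bm f^\top\hat{\bm v})/\hat\omega_0$.
Its margin at $\ho+\bm u$ is $r+\bm f^\top\bm v+qu_0$.
The special rows are those associated with
\begin{align*}
 &1-Q^2A_t\bm v&&\text{for each row $A_t$ of $A$ (\emph{constraint rows}),}\\
 &1+\sigma^2\big(2W+\tau-W(2\tau-x_{i'})\big)&&\text{for each $i'\in\cV$ (\emph{trigger rows}).}
\end{align*}
There are $O(NQ)=o(n)$ of them, each of norm $O(Q^3)=o(\sqrt\Lambda)$.
Each involves at most one coordinate of $\bm y$, so its bias element is $O(Q^2/\sqrt n)$.
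The vector $\bm q$ of these bias elements therefore has $\|\bm q\|^2=O(NQ^5/n)=o(1)$.

The modification $(i,j)$ changes the element of trigger row $i$ in column $y_j$ from $0$ to $\sigma WQ$, which respects the norm bound.
This adds $\sigma^2W(\hat y+y_j)$ to the margin of that row, which becomes
\[
 1-\gamma-\sigma^2+\sigma^2\Xi+qu_0,\qquad\Xi:=\tau-W(2\tau-x_i-y_j).
\]
The old dual variable of this row is zero.
Hence $\bm g=\bm0$ and $R^2=2\phi(1-\gamma-\sigma^2)=2\sigma^2+\gamma$.

The new objective is \eqref{eq:obj} with the modified row.
At $u_0=0$ and $\bm v=\bm v_{ij}$, that row has loss $\gamma/2$ and all other special rows have loss zero.
At the same point $\Psi=o(1)$ and $\|\bm u\|^2=\sigma^2+O(1/Q)$.
So the minimum is at most $(\sigma^2+\gamma)/2+o(1)$.

Now let $(u_0,\bm v)$ be the minimizer.
All terms of \eqref{eq:obj} are nonnegative, so $u_0$ and the total loss of the constraint rows are $O(1)$.
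Let $d_t=(Q^2A_t\bm v-q_tu_0)_+$.
Since $\phi(1-d)\ge d^2/(2\gamma+2d)$ for $d\ge0$, that loss is at least $\|\bm d\|^2/(2\gamma+2\|\bm d\|)$.
Hence $\|\bm d\|=O(1)$ and $Q^2V\le\|\bm d\|+|u_0|\|\bm q\|=O(1)$.
Lemma~\ref{lem:decoder}(b) then gives $\Xi\le B_{ij}\theta_{i+j}+O(1/Q)$.
Applying $\phi(r)\ge1-r-\gamma/2$ to the modified row, we obtain
\[
 \frac{\sigma^2}2\theta_{i+j}^2+\frac\gamma2+\sigma^2-\sigma^2B_{ij}\theta_{i+j}\le\frac{\sigma^2+\gamma}2+o(1),
\]
that is, $(\theta_{i+j}-B_{ij})^2=o(1)$.
The new coefficient is therefore $\sigma B_{ij}+o(1)=(c'B_{ij}+o(1))R$.
In the original units $R=\Theta(\sqrt\Lambda)$, so \eqref{eq:goal} holds.

In both cases, Lemmas~\ref{lem:decoder} and \ref{lem:sharp} show that the modified rows and columns do not depend on $B$.
\end{proof}

\end{document}
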